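\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\dir}{dir}
\DeclareMathOperator{\cvar}{CVaR}

\title{Which Monetary Risk Measures Can Be Computed in Linear Time?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Value-at-Risk, Conditional-Value-at-Risk, and a few related risk measures can be computed without sorting. This paper identifies the property that makes this possible. The \emph{sensitivity} of a law-invariant risk measure is the largest number of disjoint intervals on each of which a mean-preserving change of a given distribution can alter its risk. We prove a dichotomy for all semialgebraic monetary risk measures that are piecewise linear in the outcomes, with no convexity or comonotonicity assumption. If the sensitivity is finite, one deterministic algorithm, QuickRisk, computes the risk of $n$ outcomes in $O(n)$ time. Otherwise, algebraic computation trees need depth $\Omega(n\log n)$ for infinitely many $n$. The algorithm rests on Huang's sensitivity theorem for Boolean functions and extends to higher moments. It computes expectiles, and shortfall and $\varphi$-divergence risk measures with piecewise polynomial loss or conjugate, exactly and in linear time.
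\end{abstract}

\section{Introduction}

Risk-averse planning and learning algorithms evaluate a risk measure in their innermost loop, and the usual way to do so starts by sorting the outcomes. Agrawal, Doko, Burwell, and Petrik~\cite{ADBP} showed that sorting is unnecessary for Value-at-Risk (VaR) and for a family of polymatroid risk measures that contains Conditional-Value-at-Risk (CVaR) and a total-variation risk measure (TVaR). They ask for fast algorithms for further risk measures, including expectiles. Their structural condition is sufficient for linear time, but it applies only to comonotonic risk measures and does not say when linear time is impossible.

In this paper, we give a necessary and sufficient condition. Fix a distribution and rearrange its mass inside one interval, keeping the mean. For CVaR, this matters only if the interval is located at the relevant quantile. We say that a risk measure has \emph{finite sensitivity} if the number of disjoint intervals that matter is bounded over all distributions. First, we show that finite sensitivity, even when the rearrangements must also preserve higher moments, yields a linear-time algorithm for every semialgebraic risk measure. Second, we show that a piecewise linear risk measure in this class with infinite sensitivity is as expensive as sorting. Thus, for piecewise linear risk measures, the existence of any deterministic $o(n\log n)$ algorithm implies the existence of an $O(n)$ algorithm.

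Earlier linear-time methods exploit a particular formula for the quantity being computed. Examples are selection~\cite{BFPRT}, quadratic knapsack and simplex projection~\cite{Brucker,Condat}, and prune-and-search for convex problems with a fixed number of variables~\cite{Megiddo,Zemel}. Several of our examples could be handled individually by those methods. Our algorithm needs no representation of the risk as a root or as the value of a convex program. Lower bounds have likewise been proved for individual statistics~\cite{Shamos,BenOr} and for polyhedra with many faces~\cite{YaoRivest,GKV,Grigoriev}. We are not aware of an earlier classification of risk measures by evaluation time.

The proofs borrow several ideas. The algorithm uses Huang's theorem~\cite{Huang}, the maximal-monomial argument for decision trees of Nisan and Smolensky (see~\cite{BdW}) and Midrij\=anis~\cite{Midrijanis}, and a packing argument similar to Alon's for $d$-intervals~\cite{Alon}. The lower bound uses the congruence argument of Rivest and Vuillemin~\cite{RV} and Bochert's argument for permutation groups~\cite[section~3.3]{DM}. Our count of flats follows the approach of Grigoriev~\cite{Grigoriev}, who combined leading monomials along flags with the Baur--Strassen theorem. We prove the version we need, which assumes neither convexity nor a bound on the number of facets.

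Section~\ref{sec:prelim} defines sensitivity and states the dichotomy. Section~\ref{sec:upper} develops QuickRisk, Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:examples} classifies common risk measures. Three technical lemmas are proved in the appendices.

\section{Preliminaries}\label{sec:prelim}

\emph{Notation}: We write $a{:}b$ for $\{a,\dots,b\}$, $\Delta_n$ for the probability simplex, $\bm e_u$ for a unit vector, $\delta_a$ for a point mass, and $1[\cdot]$ for an indicator. All measures are finitely supported, and a \emph{law} is a probability measure on $\Real$. A \emph{flat} $\Lambda$ is an affine subspace, and $\dir\Lambda$ is its space of directions. The \emph{alternating sum} of a function $G$ on the subsets of $S$ is $\sum_{A\subseteq S}(-1)^{|S\setminus A|}G(A)$.

A \emph{law-invariant risk measure} is a real function $\rho$ on laws. For $\bm x\in\Real^n$ and $\bm p\in\Delta_n$, we put $\rho(\bm x,\bm p):=\rho(\sum_i p_i\delta_{x_i})$. Outcomes are rewards, as in~\cite{ADBP}. The risk measure is
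\begin{itemize}
\item \emph{monetary} if it is monotone and translation invariant in $\bm x$, which makes it continuous in $\bm x$~\cite{FS};
\item \emph{semialgebraic} if, for each $n$, the graph of $(\bm x,\bm p)\mapsto\rho(\bm x,\bm p)$ is a finite Boolean combination of polynomial inequalities;
\item \emph{piecewise linear} if, for each $n$ and $\bm p$, finitely many full-dimensional closed polyhedra cover $\Real^n$ and $\rho(\cdot,\bm p)$ is affine on each of them.
\end{itemize}
The sizes of these descriptions may grow arbitrarily fast with $n$.

\begin{definition}
Let $d\ge1$. A \emph{$d$-modification} of a law $\mu$ on an interval $I$ replaces $\mu|_I$ by a nonnegative measure on $I$ with the same moments of orders $0,\dots,d$. The law is \emph{$d$-sensitive} on $I$ if some such modification changes its risk. The \emph{sensitivity} $s_d(\rho)$ is the supremum, over all laws $\mu$, of the number of pairwise disjoint intervals on which $\mu$ is $d$-sensitive.
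\end{definition}

\emph{Models of computation}: Our algorithms run on a real RAM with $+,-,\times,/$, comparisons, and finitely many constants that depend on $\rho$. The last step applies a fixed semialgebraic function to $O(1)$ numbers at unit cost, since the risk may involve, for example, a square root. Our lower bound holds for algebraic computation trees~\cite{BenOr} with the same four operations, sign tests, and arbitrary real constants. The tree may depend on $\bm p$ in any way and has to output $\rho(\bm x,\bm p)$ on input $\bm x$. The following theorem is our main result.

\begin{theorem}\label{thm:main}
Let $\rho$ be a law-invariant monetary risk measure that is semialgebraic and piecewise linear.
\begin{enumerate}
\item[(i)] If $s_1(\rho)<\infty$, then $\rho(\bm x,\bm p)$ can be computed deterministically in $O(n)$ time.
\item[(ii)] If $s_1(\rho)=\infty$, then for infinitely many $n$ there is a $\bm p\in\Delta_n$ such that every algebraic computation tree for $\rho(\cdot,\bm p)$ has depth $\Omega(n\log n)$.
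\end{enumerate}
\end{theorem}

The two parts are comparable. In case (i), the last step evaluates $\rho$ on $O(1)$ atoms whose probabilities are sums of entries of $\bm p$. For fixed $\bm p$ this is a piecewise linear function with $O(1)$ pieces, so the algorithm unfolds into a tree of depth $O(n)$. Table~\ref{tab} lists examples.

\begin{table}
\centering
\caption{Sensitivity and evaluation time of common risk measures; see Section~\ref{sec:examples}.}\label{tab}
\begin{tabular}{lll}
\toprule
Risk measure & Sensitivity & Time\\
\midrule
Piecewise affine distortion (VaR, CVaR, TVaR) & $s_1<\infty$ & $O(n)$\\
Expectile & $s_1\le1$ & $O(n)$\\
Shortfall, piecewise polynomial loss & $s_d<\infty$ & $O(n)$\\
$\varphi$-divergence, piecewise polynomial $\varphi^\star$ (such as $\chi^2$) & $s_d<\infty$ & $O(n)$\\
Any other semialgebraic distortion (such as Gini) & $s_1=\infty$ & not $o(n\log n)$\\
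$\min_\alpha(\cvar_\alpha+1-\alpha)$ & $s_1=\infty$ & not $o(n\log n)$\\
\bottomrule
\end{tabular}
\end{table}

\emph{Boolean functions}: The degree of $G\colon\{0,1\}^m\to\{0,1\}$ is that of its multilinear polynomial. Its block sensitivity is the largest number, over all inputs, of disjoint sets of bits whose flipping changes $G$. Its sensitivity is the same quantity for single bits. We use the inequalities
\begin{equation}\label{eq:boolean}
\deg(G)\le \operatorname{s}(G)^2,\qquad \operatorname{s}(G)\le\operatorname{bs}(G)\le2\deg(G)^2,
\end{equation}
due to Huang~\cite{Huang} and to Nisan and Szegedy~\cite{NS}, respectively.

A \emph{$d$-cube} consists of a law and one $d$-modification on each of $m$ disjoint intervals. We write $\mu_A$ for the law obtained by applying the modifications in $A\subseteq1{:}m$. It is convenient to encode the risk by the point mass $\Phi(\mu):=\delta_{\rho(\mu)}$. Whether a given linear combination of values of $\Phi$ vanishes depends only on which of the risks are equal.

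\begin{proposition}\label{prop:degree}
Suppose that $s_d(\rho)\le s$ with $s\ge1$, and let $D:=s^2$. In every $d$-cube:
\begin{enumerate}
\item[(i)] if $m>D$, then $\Phi(\mu_\emptyset)=\sum_{A\ne\emptyset}(-1)^{|A|+1}\Phi(\mu_A)$;
\item[(ii)] at most $2D^2$ pairwise disjoint sets $A$ satisfy $\rho(\mu_A)\ne\rho(\mu_\emptyset)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Adding an element to $A$, or removing one, is a $d$-modification of $\mu_A$. Hence, for every $t$, the Boolean function $A\mapsto1[\rho(\mu_A)=t]$ has sensitivity at most $s$ and, by~\eqref{eq:boolean}, degree at most $D$. Its alternating sum therefore vanishes when $m>D$, which gives (i). Part (ii) is~\eqref{eq:boolean} for $t=\rho(\mu_\emptyset)$.
\end{proof}

\section{Computing Risk Measures of Finite Sensitivity in Linear Time}\label{sec:upper}

In this section, $s_d(\rho)\le s$, $D=s^2$, and $\mu$ is the input law. We discard outcomes of probability zero and assume that $n\ge2$. Hidden constants depend only on $\rho$ and $d$.

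\subsection{QuickRisk}

Like quickselect, QuickRisk partitions the outcomes into \emph{buckets} whose convex hulls $I_b$ are disjoint. The \emph{summary} of a bucket $b$ consists of $I_b$ and the moments of orders $0,\dots,d$ of $\mu_b:=\mu|_{I_b}$. A \emph{filling} of $b$ is any nonnegative measure on $I_b$ with these moments. By Carath\'eodory's theorem, there is a filling $\gamma_b$ with at most $d+1$ atoms. By semialgebraic choice, we can take it to be a fixed semialgebraic function of the summary. For $d=1$, we take a single atom at the mean.

To \emph{split} a bucket, we find the unweighted median of its outcomes and form the nonempty ones among three children: the outcomes below, equal to, and above the median. Computing the children and their summaries takes time linear in the size of the bucket~\cite{BFPRT}. A bucket is \emph{trivial} if $I_b$ is a point. A nontrivial bucket at depth $\ell$ has at most $n/2^\ell$ outcomes, so $\ell<h:=\lceil\log_2n\rceil$. We assign it the \emph{price} $2^{-\ell}+1/h$.

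Given fillings $\nu=(\nu_b)$ of the current buckets and sets $A,S$ of buckets, define
\[
\nu^A:=\sum_{b\in A}\nu_b+\sum_{b\notin A}\gamma_b,\qquad
\Psi_S(\nu):=\sum_{A\subseteq S}(-1)^{|S\setminus A|}\Phi(\nu^A).
\]
A nonempty $S$ is \emph{live} if $\Psi_S(\nu)\ne0$ for some $\nu$. This property depends only on the summaries.

Algorithm~\ref{alg} repeatedly finds a largest live set. Such a set may contain buckets of very different sizes, and the summaries do not reveal which of them really needs to be examined. The algorithm therefore pays the same amount toward each and splits a bucket only when its price is reached.

\begin{algorithm}
\caption{\texttt{QuickRisk}}\label{alg}
\KwIn{$\bm x\in\Real^n$, $\bm p\in\Delta_n$}
\KwOut{$\rho(\bm x,\bm p)$}
Put all outcomes in one bucket; every new bucket has credit $0$\;
\While{there is a live set}{
$S\gets$ a live set of maximum cardinality\;
$y\gets\min_{b\in S}\,(\operatorname{price}(b)-\operatorname{credit}(b))$\;
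Add $y$ to the credit of each $b\in S$\;
Split each bucket whose credit equals its price\;
}
\Return{$\rho(\sum_b\gamma_b)$}
\end{algorithm}

The next theorem contains part (i) of Theorem~\ref{thm:main}. It requires neither piecewise linearity nor monotonicity.

\begin{theorem}\label{thm:upper}
If $\rho$ is law-invariant and semialgebraic and $s_d(\rho)<\infty$ for some $d$, then Algorithm~\ref{alg} returns $\rho(\bm x,\bm p)$ and can be implemented in deterministic $O(n)$ time.
\end{theorem}

The proof needs three lemmas. Call a set $S$ of nontrivial current buckets a \emph{witness} if replacing the measures $\mu_b$, $b\in S$, by suitable fillings changes the risk of the input law $\mu$. The first lemma finds a witness from the summaries alone.

\begin{lemma}\label{lem:live}
Every live set has at most $D$ elements, and every live set of maximum cardinality is a witness. If there is no live set, then $\rho(\mu)=\rho(\sum_b\gamma_b)$.
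\end{lemma}
\begin{proof}
The laws $\nu^A$, $A\subseteq S$, form a $d$-cube, so the size bound follows from Proposition~\ref{prop:degree}(i). M\"obius inversion gives
\begin{equation}\label{eq:mobius}
\Phi(\nu^A)=\sum_{U\subseteq A}\Psi_U(\nu).
\end{equation}
If no set is live, we take $\nu_b=\mu_b$, let $A$ contain all buckets, and obtain the last claim.

Let $S$ be a largest live set and $S^c$ its complement. A trivial bucket has only one filling, so it cannot belong to $S$. Since $\Psi_S(\nu)$ depends only on the fillings in $S$, we can choose $\nu$ with $\Psi_S(\nu)\ne0$ and $\nu_b=\mu_b$ for $b\in S^c$. By~\eqref{eq:mobius} and maximality,
\[
\sum_{A\subseteq S}(-1)^{|S\setminus A|}\Phi(\nu^{A\cup S^c})=\sum_{U\supseteq S}\Psi_U(\nu)=\Psi_S(\nu)\ne0.
\]
The laws $\nu^{A\cup S^c}$ agree with $\mu$ outside the buckets of $S$, and their risks are not all equal. One of these risks thus differs from $\rho(\mu)$.
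\end{proof}

The second lemma bounds the work. Its point is that the witnesses from all iterations concern the same law $\mu$, so few of them can be disjoint.

\begin{lemma}\label{lem:pay}
Suppose that each iteration pays toward a witness with at most $w$ buckets. Then the prices of all split buckets sum to at most $12w^2D^2$. For $w=O(1)$, there are therefore $O(\log n)$ splits, iterations, and buckets, and all splits together take $O(n)$ time.
\end{lemma}
\begin{proof}
Give iteration $i$, with witness $S_i$ and payment $y_i>0$, the weight $y_i$. Draw an arc $i\to j$ if some bucket of $S_j$ equals, or is an ancestor of, some bucket of $S_i$. In particular, $i\to i$. The prices of a bucket and all its ancestors sum to at most $3$, and no credit exceeds its price. Hence
\[
\sum_{j\colon i\to j}y_j\le3w\qquad\text{for each } i.
\]
Say that $i$ and $j$ \emph{conflict} if there is an arc in either direction. In any set $\mathcal J$ of iterations, the sum of $y_iy_j$ over ordered conflicting pairs is at most $6w\sum_{i\in\mathcal J}y_i$. So a nonempty $\mathcal J$ has a member whose conflicts in $\mathcal J$, including itself, weigh at most $6w$. Select this member, delete its conflicts, and repeat. This produces at least $\sum_iy_i/(6w)$ pairwise nonconflicting iterations.

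Two distinct buckets have disjoint intervals unless one is an ancestor of the other. The modifications attached to the selected witnesses thus form a single $d$-cube with $\mu_\emptyset=\mu$. By Proposition~\ref{prop:degree}(ii), at most $2D^2$ iterations were selected. Therefore $\sum_iy_i\le12wD^2$, and the total credit is at most $12w^2D^2$.

Finally, each iteration splits a bucket, each price is at least $1/h$, and a split takes time $O(n\cdot\text{price})$.
\end{proof}

The third lemma shows that choosing $S$ is cheap. This needs an argument because we assume nothing about the complexity of $\rho$ on $O(\log n)$ atoms. The proof, in Appendix~\ref{app:upper}, shows that $\rho$ is determined by its values on laws with $O(1)$ atoms.

\begin{lemma}\label{lem:control}
Given the summaries of $m$ buckets, one can list all live sets and compute $\rho(\sum_b\gamma_b)$ in $m^{O(1)}$ time.
\end{lemma}

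\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:live}, the returned value is correct and Lemma~\ref{lem:pay} applies with $w=D$. The splits take $O(n)$ time. By Lemma~\ref{lem:control} with $m=O(\log n)$, the remaining steps take $(\log n)^{O(1)}$ time in total.
\end{proof}

\subsection{A Black-Box Version for Risk-Averse Measures}

Lemma~\ref{lem:control} uses quantifier elimination. It can be avoided when $\rho$ is \emph{risk-averse}, meaning that a mean-preserving spread never increases $\rho$. In that case, any polynomial-time evaluation routine can be turned into a linear-time one.

\begin{proposition}\label{prop:blackbox}
If $\rho$ is law-invariant and risk-averse and $s_1(\rho)<\infty$, then $\rho(\bm x,\bm p)$ can be computed in $O(n)$ time plus $O(\log^2n)$ evaluations of $\rho$ on laws with $O(\log n)$ atoms.
\end{proposition}
\begin{proof}
Let $\bar\gamma_b$ be the filling supported on the endpoints of $I_b$. Every filling is a mean-preserving spread of $\gamma_b$, and $\bar\gamma_b$ is a mean-preserving spread of every filling. Let $\mathcal B$ be the set of buckets, and let $R(A)$ be the risk when we use $\bar\gamma_b$ for $b\in A$ and $\gamma_b$ otherwise. Then $R$ is nonincreasing and $R(\mathcal B)\le\rho(\mu)\le R(\emptyset)$. If the two bounds agree, we stop.

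Otherwise, two greedy passes find a minimal $A$ with $R(A)=R(\mathcal B)$ and a minimal $B$ with $R(\mathcal B\setminus B)=R(\emptyset)$. By minimality, the law defining $R(A)$ is $1$-sensitive on every bucket of $A$. Thus $|A|\le s$ and $A$ has no trivial bucket, and the same holds for $B$. Replacing $\mu_b$ by $\bar\gamma_b$ for $b\in A$ gives a risk between $R(\mathcal B)$ and $R(A)$, which is $R(\mathcal B)$. Similarly, replacing $\mu_b$ by $\gamma_b$ for $b\in B$ gives the risk $R(\emptyset)$. At least one of these differs from $\rho(\mu)$, so $A\cup B$ is a witness. We use it as $S$ in Algorithm~\ref{alg} and apply Lemma~\ref{lem:pay} with $w=2s$.
\end{proof}

\section{Infinite Sensitivity Rules Out Linear Time}\label{sec:lower}

We now prove part (ii) of Theorem~\ref{thm:main}, and assume its hypotheses throughout the section. Section~\ref{sec:instance} turns infinite sensitivity into an instance with many equally likely outcomes. Section~\ref{sec:flats} extracts from this instance a flat that every computation tree must detect. Section~\ref{sec:finish} permutes the outcomes to obtain more flats, or more linear regions, than a shallow tree can produce.

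\subsection{A Symmetric Instance}\label{sec:instance}

Infinite sensitivity alone gives no control over the number of atoms or their probabilities. The next lemma, proved in Appendix~\ref{app:lower}, supplies both.

\begin{lemma}\label{lem:instance}
For arbitrarily large $r$, there are $q=O(r^2)$, $n\le3qr$, $\bm p\in\Delta_n$, $\bm x\in\Real^n$, $t\in\Real$, and disjoint open intervals $I_1,\dots,I_r$ with the following properties. Put $F:=\rho(\cdot,\bm p)$ and $M:=qr$.
\begin{enumerate}
\item[(i)] There are $M$ disjoint pairs $(u_a,u'_a)$ of indices, grouped into $r$ \emph{clusters} of $q$ pairs. These $2M$ indices, called \emph{light}, all have the same probability.
\item[(ii)] There are nonzero multiples $\bm v_a$ of $\bm e_{u_a}-\bm e_{u'_a}$ such that the box $\bm x+\sum_a[0,1]\bm v_a$ lies in
\[
\mathcal O:=\{\bm y\in\Real^n\mid y_u\in I_j\text{ for each $j$ and each light $u$ in cluster $j$}\}.
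\]
\item[(iii)] We have $F\ne t$ at the corners of the box, and the alternating sum of $f:=1[F>t]$ over the corners is nonzero.
\end{enumerate}
\end{lemma}

\subsection{Essential Flats}\label{sec:flats}

A \emph{step function} on a flat $\Lambda$ is an integer-valued function that is defined and locally constant outside finitely many hyperplanes of $\Lambda$. Let $H$ be any hyperplane of $\Lambda$ and $\bm b\in\dir\Lambda\setminus\dir H$. The \emph{jump} of a step function $g$ across $H$ is the step function on $H$ given by
\[
\bm y\mapsto\lim_{\epsilon\downarrow0}\big(g(\bm y+\epsilon\bm b)-g(\bm y-\epsilon\bm b)\big).
\]
The function $f$ is a step function on $\Real^n$. Its hyperplanes are the sets $\{L=t\}$, where $L$ ranges over the affine pieces of $F$; no piece is constant, by translation invariance. Take successive jumps of $f$ along a chain $\Real^n=\Lambda_0\supset\Lambda_1\supset\dots\supset\Lambda_c$ with $c\ge1$, using vectors $\bm b_1,\dots,\bm b_c$. If the result is nonzero at $\bm z\in\Lambda_c$, we call $\Lambda_c$ \emph{essential} (at $\bm z$).

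\begin{lemma}\label{lem:flat}
There is a flat $\Lambda$ that is essential at some point of $\mathcal O$ and satisfies $\bm v_a\notin\dir\Lambda$ for all $a\in1{:}M$.
\end{lemma}
\begin{proof}
We prove a more general statement by induction on $m$. Let $g$ be a step function on a flat, and suppose that it has a nonzero alternating sum over the corners of a box in that flat. Suppose also that the box lies in $\mathcal O$ and has base point $\bm x$ and nonzero edges $\bm v_1,\dots,\bm v_m$. Then zero or more successive jumps of $g$ lead to a flat that is parallel to none of the edges and to a function that is nonzero at a point of $\mathcal O$. The statement applies to $f$ after a small perturbation of $\bm x$.

The case $m=0$ is immediate. Let $m\ge1$ and $\bm v_A:=\sum_{a\in A}\bm v_a$. The function
\[
G(\bm y):=\sum_{A\subseteq2{:}m}(-1)^{|A|}g(\bm y+\bm v_A)
\]
is a step function whose hyperplanes are those of $g$ translated by the vectors $-\bm v_A$, and $G(\bm x)\ne G(\bm x+\bm v_1)$. Perturb $\bm x$ so that the segment from $\bm x$ to $\bm x+\bm v_1$ crosses these hyperplanes transversally and one at a time. Then $G$ has a nonzero jump across one of them, $H$, at a point $\bm y$ of the segment. This jump is the signed sum of the jumps of $g$ across $H+\bm v_A$ at $\bm y+\bm v_A$.

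Group the terms by the part $A'$ of $A$ that indexes edges not parallel to $H$. Some group has a nonzero sum. For this $A'$, the jump of $g$ across $H+\bm v_{A'}$ has a nonzero alternating sum over the box with base point $\bm y+\bm v_{A'}$ and the edges parallel to $H$. This box lies in $\mathcal O$ and has fewer than $m$ edges. The omitted edges are not parallel to any flat inside $H+\bm v_{A'}$, so the inductive hypothesis finishes the proof.
\end{proof}

A shallow tree has few essential flats, even if it multiplies and divides outcomes. The proof is in Appendix~\ref{app:lower}.

\begin{lemma}\label{lem:count}
If an algebraic computation tree of depth $T$ computes $F$, then $f$ has at most $2^{O(T+n)}$ essential flats.
\end{lemma}

\subsection{Counting Permuted Copies}\label{sec:finish}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Take a large $r$, the instance from Lemma~\ref{lem:instance}, and the flat $\Lambda$ from Lemma~\ref{lem:flat}. The flat is essential on a nonempty relatively open subset of $\Lambda\cap\mathcal O$. Choose $\bm z$ in this subset so that every hyperplane $\{L=t\}$ through $\bm z$ contains $\Lambda$. Since $f$ is not constant near $\bm z$, we have $F(\bm z)=t$. Let $L_1,\dots,L_m$ be the pieces of $F$ whose polyhedra contain $\bm z$. We claim that
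\begin{equation}\label{eq:dir}
\dir\Lambda=\{\bm v\mid\nabla L_i^\top\bm v=0\text{ for all }i\in1{:}m\}.
\end{equation}
The inclusion $\subseteq$ holds by the choice of $\bm z$. If $\bm v$ belongs to the right-hand side, then $F$ and $f$ are invariant along $\bm v$ near $\bm z$. The successive jumps inherit this invariance as long as the flats in the chain are parallel to $\bm v$. The jump across the first flat not parallel to $\bm v$ would vanish near $\bm z$, and so would all later jumps. This proves~\eqref{eq:dir}.

Define the \emph{type} of a light index $u$ as the vector $(\partial_uL_1,\dots,\partial_uL_m)$. By~\eqref{eq:dir}, $u$ and $u'$ have the same type exactly when $\bm e_u-\bm e_{u'}\in\dir\Lambda$. In particular, the two indices in each of the $M$ pairs have different types.

Let $k:=\lfloor(r/2)^{1/3}\rfloor$. Choose a maximal family of disjoint sets $U_1,\dots,U_\ell$, each consisting of $k$ light indices with distinct types and from distinct clusters. We distinguish two cases.

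\emph{Case 1: $\ell k\ge M/4$.} Let $\Gamma$ be the product of the symmetric groups on the sets $U_i$, and let $\Gamma_\Lambda$ be the stabilizer of $\Lambda$ in $\Gamma$. By law invariance, $\Gamma$ preserves $f$, so every flat in the orbit of $\Lambda$ is essential. We bound the size of this orbit.

First, $\Gamma_\Lambda$ contains no $3$-cycle $\sigma$. Such a cycle would move three indices of one $U_i$, on which $\bm z$ takes distinct values. The vectors $\sigma\bm z-\bm z$ and $\sigma^2\bm z-\bm z$ would lie in $\dir\Lambda$ and span all zero-sum vectors on these three indices. The indices would then have the same type.

Now we apply Bochert's argument. Let $W$ be a largest subset of $U:=\bigcup_iU_i$ that does not contain the support of any nonidentity element of $\Gamma_\Lambda$. Suppose that $|W|<|U|/2$. Then $U\setminus W$ supports a nonidentity $\sigma\in\Gamma_\Lambda$, which moves some index $u$. The set $W\cup\{u\}$ supports a nonidentity $\sigma'\in\Gamma_\Lambda$, which must also move $u$. The two supports meet only in $u$, so the commutator of $\sigma$ and $\sigma'$ is a $3$-cycle, a contradiction.

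Hence $|W|\ge\ell k/2$. Distinct elements of $\Gamma$ supported on $W$ send $\Lambda$ to distinct flats. By the log-convexity of the factorial, there are at least
\[
\prod_{i=1}^\ell|U_i\cap W|!\;\ge\;(\lfloor k/2\rfloor!)^\ell\;=\;2^{\Omega(M\log k)}
\]
essential flats. Since $n\le3M$ and $\log k=\Omega(\log n)$, Lemma~\ref{lem:count} shows that the depth is $\Omega(n\log n)$.

\emph{Case 2: $\ell k<M/4$.} Among the light indices outside all $U_i$, take a maximal set with distinct types and distinct clusters. It has fewer than $k$ elements, and every light index outside the $U_i$ shares a type or a cluster with one of them. Discard the pairs that meet some $U_i$ or lie in one of these clusters. At least $M-M/4-kq\ge M/2$ pairs remain, and they use fewer than $k$ types. At least $M/(2k^2)$ of them have the same ordered pair of types, and these come from at least $r/(2k^2)\ge k$ clusters. Therefore a single piece $L=L_i$ satisfies $\partial_uL\ne\partial_{u'}L$ for $k$ pairs $(u,u')$ from distinct clusters.

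Split each of these $2k$ outcomes into $n$ equally likely \emph{parts}. This gives a probability vector $\bm p'$ of length $n'\le(2k+1)n$ and a function $F':=\rho(\cdot,\bm p')$. We have $F'\circ\iota=F$, where the linear map $\iota$ copies each outcome to its parts. The identity $F=L$ holds on a nonempty open set $\mathcal V\subseteq\mathcal O$. One of the finitely many polyhedra of $F'$ contains a relatively open part of $\iota(\mathcal V)$, and its affine piece $L'$ satisfies $L'\circ\iota=L$. Thus $\nabla L'$ is not constant on the $2n$ parts from any one of the $k$ clusters.

Fix a tree of depth $T$ for $F'$. Choose $\bm y$ in the interior of the polyhedron above, with distinct coordinates and with each part in the interval of its cluster. We may also require that every nonzero numerator or denominator of a rational function computed in the tree is nonzero at all permuted copies of $\bm y$. Sort the $N:=2kn$ parts by their values in $\bm y$, and divide this list into maximal \emph{runs} on which $\nabla L'$ is constant. No run contains a whole cluster, so each run has length at most $4n$. Permuting the parts therefore gives at least
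\[
\frac{N!}{\prod_{\text{runs }B}|B|!}\;\ge\;\Big(\frac{N}{4en}\Big)^N=\Big(\frac k{2e}\Big)^N
\]
points with pairwise different ordered partitions into runs.

No two of these points lie in a connected open set on which $F'$ is affine. Indeed, if such a set meets the hyperplane $y_u=y_{u'}$ for parts $u,u'$, then symmetry forces $\partial_uF'=\partial_{u'}F'$ on it. Parts with different partial derivatives thus keep their order throughout the set, and this fixes the ordered partition into runs.

For each path of the tree, consider the inputs that follow it and give a strict sign in every test that is not identically zero. They form an open set with $2^{O(T+n')}$ connected components~\cite{BenOr}. On each component, $F'$ is both a rational function and piecewise linear, hence affine. There are at most $3^T$ paths, so $2^{O(T+n')}\ge(k/2e)^N$. Since $N=\Omega(n')$ and $\log k=\Omega(\log n')$, we obtain $T=\Omega(n'\log n')$.

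In both cases, the number of outcomes tends to infinity with $r$.
\end{proof}

\section{Classifying Common Risk Measures}\label{sec:examples}

Sensitivity is usually easy to determine. All risk measures in this section are semialgebraic by the Tarski--Seidenberg theorem. We write $\tilde x$ for a random variable with law $\mu$.

Let $g\colon[0,1]\to[0,1]$ be nondecreasing and semialgebraic, with $g(0)=0$ and $g(1)=1$. For a law on $[a,b]$ with distribution function $C$, the \emph{distortion risk measure} is $\rho_g(\mu):=b-\int_a^bg(C(y))\,dy$. It is monetary and piecewise linear. VaR and all element-wise separable risk measures of~\cite{ADBP} correspond to piecewise affine $g$, possibly with jumps. The Gini risk measure corresponds to $g(u)=2u-u^2$.

\begin{proposition}
The risk measure $\rho_g$ can be computed in deterministic linear time if and only if $g$ is piecewise affine.
\end{proposition}
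\begin{proof}
A $1$-modification on $I$ preserves $\int_IC$ and preserves $C$ almost everywhere outside $I$. On $I$, it keeps $C$ in the range $[c,c+\mu(I)]$, where $c$ is the mass to the left of $I$. The risk is thus unchanged if $g$ is affine on that range. For disjoint intervals of positive mass, each breakpoint of $g$ lies in at most two ranges. So $k$ breakpoints give $s_1\le2k$.

A semialgebraic $g$ that is not piecewise affine is strictly convex or strictly concave on some interval. Take a uniform law on $N$ points. Merging two neighboring atoms at their midpoint changes the risk whenever their range lies in that interval. Letting $N$ grow gives $s_1=\infty$. The claim now follows from Theorem~\ref{thm:main}.
\end{proof}

The \emph{shortfall risk measure} of a continuous, strictly increasing loss $\ell$ with $\ell(0)=0$ is the root $t$ of $\E[\ell(\tilde x-t)]=0$. Expectiles arise when $\ell$ has two linear pieces. For \emph{$\varphi$-divergence risk measures}, let the radius be $\beta>0$, and let $\varphi$ be closed, convex, infinite on negative numbers, and finite near $1$, with $\varphi(1)=0$. Convex duality~\cite{BenTal} expresses the risk through the conjugate $\varphi^\star$:
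\[
\rho(\mu)=\sup_{z\in\Real,\,\lambda>0}J_\mu(z,\lambda),\qquad
J_\mu(z,\lambda):=z-\lambda\beta-\lambda\,\E\Big[\varphi^\star\Big(\frac{z-\tilde x}\lambda\Big)\Big].
\]

\begin{proposition}
Suppose that $k$ knots cut $\Real$ into open intervals on each of which $\ell$ is a polynomial of degree at most $d$. Then the shortfall risk measure has $s_d\le k$ and can be computed in $O(n)$ time. The same holds for the $\varphi$-divergence risk measure if $\varphi^\star$ is such a polynomial, or is identically $+\infty$, on each interval.
\end{proposition}
\begin{proof}
For shortfall risk $t$, a $d$-modification on an interval that avoids the points $t+\kappa$, where $\kappa$ is a knot, preserves $\E[\ell(\tilde x-t)]$ and hence the root.

For divergence risk, use $\varphi^\star(y)\ge ay-\varphi(a)$ with $a\in\{1,1-\epsilon,1+\epsilon\}$ to see that a maximizing sequence $\theta_i=(z_i,\lambda_i)$ is bounded. We may assume that it converges to $\theta=(z,\lambda)$, with $\lambda\ge0$. Let $\mu'$ be a $d$-modification on an interval that avoids the points $z-\lambda\kappa$. The affected atoms lie in a compact subinterval, so $J_{\mu'}=J_\mu$ at all feasible points near $\theta$. This gives $\rho(\mu')\ge\rho(\mu)$. If $J_{\mu'}(\theta')>\rho(\mu)$ for some $\theta'$, then concavity of $J_{\mu'}$ gives $J_\mu((1-\epsilon)\theta_i+\epsilon\theta')>\rho(\mu)$ for a small $\epsilon$ and large $i$, which is impossible. Hence $\rho(\mu')=\rho(\mu)$. In both cases, Theorem~\ref{thm:upper} applies.
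\end{proof}

For instance, the $\chi^2$ divergence has $k=1$ and $d=2$. Our last example is an adjusted expected shortfall~\cite{BMW}. At each law it equals a single CVaR plus a constant, yet it is hard to compute.

\begin{proposition}
The risk measure $\rho:=\min_{\alpha\in(0,1]}(\cvar_\alpha+1-\alpha)$ cannot be computed in deterministic $o(n\log n)$ time.
\end{proposition}
\begin{proof}
Between consecutive cumulative probabilities, $\cvar_\alpha=a/\alpha+b$ with $a\le0$, and $a=0$ on the first such interval. The minimum is therefore attained at a positive cumulative probability. For fixed $\bm p$, it follows that $\rho$ is a finite minimum of piecewise linear functions.

For the uniform law on $x_i=(2i-1)/N-1$, $i\in1{:}N$, we have $\cvar_{i/N}=i/N-1$ and thus $\rho=0$. Moving $x_{2j-1}$ and $x_{2j}$ slightly apart lowers $\cvar_{(2j-1)/N}$ and makes $\rho$ negative. So $s_1\ge\lfloor N/2\rfloor$ for every $N$, and Theorem~\ref{thm:main}(ii) applies.
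\end{proof}

\section{Conclusion}

Among law-invariant monetary risk measures that are semialgebraic and piecewise linear, finite sensitivity is exactly what allows linear-time evaluation, and all others are as expensive as sorting. The general algorithm has large constants, and we have not tested it empirically; Proposition~\ref{prop:blackbox} is the version best suited to implementation. Our lower bound concerns deterministic algorithms. Extending it to randomized algorithms, and to risk measures that are not piecewise linear, remains open. Entropic-Value-at-Risk is not semialgebraic and is outside the scope of the dichotomy.

\appendix

\section{Supplemental Results for Section~\ref{sec:upper}}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:control}]
\emph{Reduction to short lists.} Let $\Sigma$ be a left-to-right list of $N$ summaries with disjoint intervals and total mass one. Write $\Phi(\Sigma)$ for the value of $\Phi$ at the sum of their chosen fillings $\gamma$. We merge consecutive summaries by taking the hull of their intervals and adding their moments.

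If $N\ge2D+2$, then merging any subset of the first $D+1$ consecutive disjoint pairs defines a $d$-cube. Proposition~\ref{prop:degree}(i) expresses $\Phi(\Sigma)$ through shorter lists. Repeating this step gives
\begin{equation}\label{eq:short}
\Phi(\Sigma)=\sum_\Pi c_\Pi\,\Phi(\Sigma/\Pi).
\end{equation}
Here $\Pi$ ranges over the partitions of $1{:}N$ into at most $2D+1$ consecutive groups, $\Sigma/\Pi$ merges each group, and the integers $c_\Pi$ depend only on $N$ and $\Pi$. Every intermediate list consists of at most $2D+1$ groups followed by unmerged summaries. There are $N^{O(1)}$ such lists, so dynamic programming computes the coefficients in $N^{O(1)}$ time.

The risk of a list of at most $2D+1$ summaries is a fixed semialgebraic function of $O(1)$ numbers. By quantifier elimination, equality of two such risks is a fixed quantifier-free formula. We can thus group the terms of~\eqref{eq:short} by equality. The group with total coefficient one supplies a short list with the same risk as $\Sigma$, and one final evaluation gives this risk. This proves the second claim.

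\emph{Few atoms suffice.} Suppose that $\Psi_S(\nu)\ne0$ and that some $\nu_b$, $b\in S$, has at least $(D+1)(d+2)$ atoms. Choose $D+1$ disjoint groups of $d+2$ consecutive atoms of $\nu_b$. For a set $B$ of these groups, obtain $\nu[B]$ by replacing each group in $B$ with at most $d+1$ atoms in its hull that have the same moments. Applying Proposition~\ref{prop:degree}(i) to each term of $\Psi_S$ gives
\[
\Psi_S(\nu)=\sum_{B\ne\emptyset}(-1)^{|B|+1}\Psi_S(\nu[B]).
\]
For terms that do not involve $\nu_b$, this holds because the coefficients sum to one. Hence some $\nu[B]$ has fewer atoms and still satisfies $\Psi_S\ne0$. It is therefore enough to consider fillings with fewer than $(D+1)(d+2)$ atoms per bucket.

\emph{Testing a set.} There are $m^{O(1)}$ sets $S$ of size at most $D$. Fix one, and fix the number of atoms in each of its buckets. Treat their increasing positions and positive weights as $O(1)$ unknowns, subject to the interval and moment constraints. Each $\nu^A$ is represented by a list of $m+O(1)$ summaries, in which every unknown atom is its own summary.

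By~\eqref{eq:short}, $\Psi_S(\nu)$ is an integer combination of the values of $\Phi$ on $m^{O(1)}$ short lists. The entries of these lists are polynomials of bounded degree in the unknowns. Whether the combination vanishes depends only on the equalities among the corresponding risks. It is thus determined, together with the constraints, by the signs of $m^{O(1)}$ polynomials of bounded degree in $O(1)$ variables. All realizable sign vectors of such a family can be listed with $m^{O(1)}$ arithmetic operations and comparisons~\cite[chapter~13]{BPR}. Checking each of them decides whether $S$ is live.
\end{proof}

\section{Supplemental Results for Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:instance}]
\emph{Step 1: a large cube with few atoms.} Consider a sorted list $x_1\le\dots\le x_N$ with positive probabilities. For $A\subseteq1{:}\lfloor N/2\rfloor$, let $\mu_A$ be the law in which entries $2j-1$ and $2j$ are merged at their weighted mean for each $j\in A$. We claim that, for infinitely many $N$, the alternating sum of $\Phi(\mu_A)$ is nonzero for some list.

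Suppose instead that it vanishes for all lists of length $N\ge N_0\ge2$. Merging keeps a list sorted, so induction on $N$ gives
\[
\Phi(\bm x,\bm p)=\sum_\Pi c_\Pi\,\Phi\big((\bm x,\bm p)/\Pi\big).
\]
Here $\Pi$ ranges over the partitions of $1{:}N$ into fewer than $N_0$ consecutive groups, each group is merged at its mean, and $c_\Pi$ does not depend on $\bm x$ or $\bm p$.

Now take any $1$-cube. Using quantile functions, represent all its laws by sorted lists with a common $\bm p$. Each modification changes the entries in its own range of consecutive indices and preserves their weighted sum. These ranges are disjoint. The term for $\Pi$ depends on a modification only if $\Pi$ cuts its range, so it depends on fewer than $N_0$ modifications. The indicator that the risk equals that of the base law thus has degree less than $N_0$ on the cube. By~\eqref{eq:boolean}, $s_1(\rho)\le2N_0^2$, a contradiction.

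Take a list with a nonzero alternating sum. Each pair has two distinct values, or else the sum would cancel. Hence the $r\ge(N-1)/4$ pairs with odd $j$ have disjoint convex hulls, which we enlarge to disjoint open intervals $I_1,\dots,I_r$. We can fix the state of the other pairs so that the alternating sum over these $r$ pairs is still nonzero. It is a nonzero signed measure, so it gives nonzero mass to some half-line $(t,\infty)$. From now on, we consider alternating sums of $1[\rho>t]$.

\emph{Step 2: equal probabilities.} We use the following telescoping principle. If the change in one coordinate of the cube is written as a sequence of smaller changes, then the alternating sums for the smaller changes add up to the original one. One of them is therefore nonzero.

In one coordinate, the merged state is $(\alpha+\beta)\delta_c$ and the other state is $\alpha\delta_a+\beta\delta_b$. Choose $R>0$, common to all $r$ coordinates, with $R\le(\alpha+\beta)/6$ in each. A \emph{pour} gradually transfers mass from one fixed point to another, while a separate lump of mass $R$ slides in the opposite direction so that the mean stays fixed.

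We pass from the merged state to the other state in $J\ge6$ rounds. In each round, take the lump from the heaviest of the points $a,c,b$, pour mass $\alpha/J$ from $c$ to $a$, and then pour mass $\beta/J$ from $c$ to $b$. There is enough mass for this because the heaviest point carries at least a third of the total. The lump returns to its starting point because $\alpha(c-a)=\beta(b-c)$. For large $J$, it never leaves the interval $I_j$. By telescoping, we may replace each of the $r$ changes by a single pour.

Let $G(m_1,\dots,m_r)$ be the value of $1[\rho>t]$ when mass $m_j\in[0,w_j]$ of the $j$th pour has been transferred. This is a semialgebraic function with a nonzero alternating sum on $\prod_j[0,w_j]$. In particular, it has at most $K_0$ discontinuities on any axis-parallel segment, for some $K_0$. Put $\eta:=R/K$ for a large integer $K$.

We shrink the sides of the box to length $\eta$, one at a time, keeping the alternating sum nonzero. For side $j$, let $g(m)$ be the alternating sum over the other current sides when $m_j=m$. Then $g$ is integer-valued and nonconstant, and it has at most $2^rK_0$ discontinuities. If $g(m+\eta)=g(m)$ held for all admissible $m$, then every closed subinterval of length $\eta$ would contain a discontinuity. This is impossible for large $K$, so a suitable side $[m,m+\eta]$ exists.

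Finally, a pour of mass $\eta$ can be carried out in $K$ steps. Divide the lump into $K$ atoms of mass $\eta$. In each step, the poured atom travels a $1/K$ fraction of its way, and one more atom of the lump travels the same distance in the opposite direction. We telescope once more. Now, in each $I_j$, the change moves two atoms of mass $\eta$ by opposite nonzero amounts, and the alternating sum is an integer $C\ne0$ with $|C|\le2^r$. At most $N+5r\le10r$ atoms are stationary.

\emph{Step 3: many pairs per cluster.} Choose a prime $q\ge11$ that does not divide $C$. At most $r$ primes divide $C$, so we can take $q=O(r^2)$. Split each of the $2r$ moving atoms into $q$ equal parts, and let the resulting $qr$ pairs move independently. This gives (i) and (ii), with $n\le10r+2qr\le3qr$.

By law invariance, the value of $f$ at a corner is a function $\bar f(i_1,\dots,i_r)$ of the numbers of moved pairs in the clusters. Up to sign, the alternating sum is
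\[
\sum_{\bm i\in(0{:}q)^r}\bar f(\bm i)\prod_{j=1}^r(-1)^{i_j}\binom q{i_j}\;\equiv\;\pm C\pmod q,
\]
because $q$ is odd and divides $\binom qi$ for $0<i<q$. The sum is therefore nonzero. Increasing $t$ slightly preserves $f$ at all corners and ensures that $F\ne t$ there.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
It suffices to bound the size of any finite set of essential flats of a fixed codimension $c\in1{:}n$. Fix a chain and vectors $\bm b_1,\dots,\bm b_c$ for each of them.

\emph{Paths.} One more sign test turns the tree into one that computes $f$. Represent each computed rational function by a numerator and a denominator, and replace each test by the sign of their product. Outside the zero set of some nonzero polynomial $Q$, we then have
\begin{equation}\label{eq:paths}
f=\sum_{\text{paths}}\ \prod_i1[P_i>0].
\end{equation}
The sum is over the at most $2^{O(T)}$ accepting paths that are followed by such inputs. The $P_i$ are the suitably signed test polynomials of the path that are not identically zero. For each path, $P:=\prod_iP_i$ can be computed with $O(T)$ multiplications.

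\emph{Each essential flat is detected by a path.} For an essential flat $\Lambda$, write the input as $\bm z+\sum_{j=1}^cy_j\bm b_j$ with $\bm z\in\Lambda$. Expand a nonzero polynomial as $P=\sum_{\bm a}c_{\bm a}(\bm z)\bm y^{\bm a}$. Call $\bm z$ \emph{generic} if no nonzero coefficient polynomial $c_{\bm a}$ vanishes at $\bm z$, for any polynomial under consideration. At a generic $\bm z$, the lowest-degree homogeneous part of $P$ is a form $P_{\bm z}(\bm y)$, made of the terms with least $|\bm a|$.

The \emph{dominant exponent} of $P$ is the lexicographically least $\bm a$ in this form. It is the same at all generic $\bm z$, and it is additive under products. Its monomial dominates $P_{\bm z}$ in the regime
\begin{equation}\label{eq:regime}
y_j=\sigma_j\epsilon^{K^{c-j}},\qquad\bm\sigma\in\{-1,1\}^c,\quad K\text{ large},\quad\epsilon\downarrow0.
\end{equation}
We say that $P$ \emph{detects} $\Lambda$ if all entries of its dominant exponent are positive.

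Choose a generic $\bm z$ at which $\Lambda$ is essential, and let $f_{\bm z}(\bm y):=\lim_{\lambda\downarrow0}f(\bm z+\lambda\sum_jy_j\bm b_j)$. Since $f$ is conic near $\bm z$, its iterated jump at $\bm z$ equals $\sum_{\bm\sigma}\sigma_1\cdots\sigma_c\,f_{\bm z}(\bm y)$ in the regime~\eqref{eq:regime}. In this regime, $Q_{\bm z}(\bm y)\ne0$, so~\eqref{eq:paths} applies, and each $P_i$ has the sign of its dominant monomial. If the dominant exponent of a path's polynomial $P$ has $a_j=0$, then that path's term does not depend on $\sigma_j$ and contributes zero. The iterated jump is nonzero, so some path's polynomial detects $\Lambda$.

\emph{One path detects few flats.} Suppose that $P$ detects $\Lambda$ with exponent $\bm a$, and let $\bm z\in\Lambda$ be any generic point. In the regime~\eqref{eq:regime}, the matrix with entries $y_iy_j\,\partial_i\partial_j\log|P_{\bm z}|$ tends to $-\operatorname{diag}(\bm a)$, which is nonsingular. By the inverse function theorem, the image of $\nabla P_{\bm z}/P_{\bm z}$ has nonempty interior in $\Real^c$.

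Choose a $c$-dimensional flat $E$ in general position. It meets each detected flat transversally in one generic point, and distinct flats give distinct points. Identify $E$ with $\Real^c$ and restrict $P$ to $E$. At each intersection point $\bm z$, the lowest-degree form of the restriction is the form above composed with an invertible linear map. We still call it $P_{\bm z}$; the image of $\nabla P_{\bm z}/P_{\bm z}$ still has nonempty interior.

Consider the $c+1$ rational functions of $\bm x\in\Real^c$ given by
\[
\bm\xi:=\nabla P/P,\qquad\zeta:=\bm x^\top\nabla P/P.
\]
By the Baur--Strassen theorem~\cite{BS}, all first derivatives of $P$ cost only a constant factor more than $P$. These functions can thus be computed with $B=O(T+n)$ nonscalar multiplications and divisions. Strassen's degree bound states that the graph of such a map has degree at most $2^B$ over $\mathbb C$~\cite[chapter~8]{BCS}. Projection does not increase degree, so the closure of the image is a proper subvariety of $\mathbb C^{c+1}$ of degree at most $2^B$. Hence $Z(\bm\xi,\zeta)=0$ identically for some nonzero polynomial $Z$ of degree at most $2^B$. Let $Z_0$ be the top-degree homogeneous part of $Z$.

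Substitute $\bm x=\bm z+\lambda\bm y$ with $P_{\bm z}(\bm y)\ne0$, and let $\lambda\to0$. Then
\[
\lambda\bm\xi\to\bm\xi_0:=\nabla P_{\bm z}(\bm y)/P_{\bm z}(\bm y),\qquad\lambda\zeta\to\bm z^\top\bm\xi_0.
\]
It follows that $Z_0(\bm\xi_0,\bm z^\top\bm\xi_0)=0$ for all $\bm\xi_0$ in a nonempty open set. The linear form $\zeta-\bm z^\top\bm\xi$ therefore divides $Z_0$. Distinct points $\bm z$ give nonproportional linear forms, so $P$ detects at most $2^B$ of the flats. Summing over the paths and the codimensions proves the lemma.
\end{proof}

\end{document}
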